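# When Does Shared Noise Beat the Kernel Rate? Minimax Robust Offline Pricing with Black-Box Pilots

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline contextual pricing, a valuation is often modeled as an unknown function of the context plus independent noise. Doubly robust kernel methods evaluate and learn distributionally robust prices in this model at rate $T^{-s/(2s+1)}$, where $s$ is the smoothness of the noise. They do not exploit the fact that all buyers share one noise law. We ask what this fact is worth when the valuation model and the logging density are known only through black-box pilots with errors $\varepsilon$ and $\zeta$. For every integer $s\ge1$, every regular pilot, and every interior policy whose markup has a bounded density, the minimax error for the KL-robust value is of order

$$T^{-1/2}+\varepsilon\zeta+\min\{\varepsilon,\;T^{-1/(2s+1)}\}^{s}.$$

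Independence therefore does not improve the rate until the pilot error falls below the kernel bandwidth. It gives root-$T$ accuracy once $\varepsilon^s$ and $\varepsilon\zeta$ are $O(T^{-1/2})$. The upper bound uses a pooled doubly robust estimator. The lower bound hides a low-rank spike in the purchase probabilities. Up to logarithms, the same rate governs policy learning.

## 1 Introduction

A seller who considers a new pricing policy usually has to judge it from logged sales, and the market may change before the policy is deployed. Distributionally robust off-policy evaluation and learning (OPE/L) addresses both problems by estimating the worst expected revenue over a Kullback–Leibler (KL) ball (Kallus et al., 2022; Si et al., 2023). When prices are continuous, the log contains no offer at exactly the target price. The standard remedy is to smooth over nearby offers (Kallus and Zhou, 2018; Leung et al., 2025).

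Xu et al. (2026) develop this approach for valuations $v=f(X)+Z$, with $Z$ independent of $X$. For noise of smoothness $s\in\{1,2\}$ and black-box nuisance estimates, they obtain regret $\tilde O(T^{-s/(2s+1)})$. They also give a $\sqrt{Th}$-consistent value estimator, with bandwidth $h$, which they describe as semiparametrically efficient.

Their model, however, suggests that the kernel discards useful data. A purchase depends on the price only through the markup $P-f(X)$. An offer far from one buyer's target price may have exactly the markup that the policy assigns to another buyer. If $f$ were known, such offers could be pooled. In practice $f$ is estimated, and its error blurs every markup. This leads to our question: *how accurate must a black-box valuation model be before pooling helps, and how much does it then help?*

In this paper we answer the question up to constants. Table 1 compares the rates. Our contributions are the following.

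**Distributionally Robust Off-policy Evaluation.** We construct an estimator whose bias is of order $s$ in the pilot error, although the noise law is unknown and has only $s$ derivatives (Theorem 3.1). For $s=2$, nuisance errors of order $T^{-1/4}$ give root-$T$ evaluation of a deterministic policy. The efficiency statement of Xu et al. therefore cannot be read as a lower bound in the additive model.

**A Matching Lower Bound.** No estimator improves on our rate, at any regular pilot and any admissible policy (Theorem 3.2). In particular, the kernel rate cannot be beaten when $\varepsilon\ge T^{-1/(2s+1)}$, even with a known logging policy. Honest confidence intervals also cannot adapt to an unexpectedly good pilot (Corollary 3.3).

**Distributionally Robust Off-policy Learning.** Over classes of admissible policies with finite pseudo-dimension, the same rate is attainable as regret up to logarithms. It is unavoidable already for two policies (Section 4).

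**Table 1.** Regret for KL-robust learning with continuous actions, when the product of nuisance errors is negligible. The last three rows use Assumptions 2.1–2.2 and hold for evaluation without logarithms.

| Paper | Pilot error | Regret | Lower bound |
|---|---|---|---|
| Leung et al. (2025) | – | $O(T^{-1/4})$ | – |
| Xu et al. (2026), $s\le2$ | – | $\tilde O(T^{-s/(2s+1)})$ | – |
| This paper | $\varepsilon\ge T^{-1/(2s+1)}$ | $\tilde O(T^{-s/(2s+1)})$ | matching |
| This paper | $T^{-1/(2s)}\le\varepsilon\le T^{-1/(2s+1)}$ | $\tilde O(\varepsilon^s)$ | matching |
| This paper | $T^{-1/2}\le\varepsilon\le T^{-1/(2s)}$ | $\tilde O(T^{-1/2})$ | matching |

### 1.1 Related Work

**Off-Policy Evaluation/Learning.** Kernel and doubly robust methods for continuous actions are studied by Kennedy et al. (2017), Kallus and Zhou (2018), and Leung et al. (2025). The closest work is Xu et al. (2026), whose model and robust objective we adopt. Our extra assumptions are a regular pilot and dispersed markups.

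**Structure-Agnostic Estimation.** Minimax analysis around a fixed pilot is due to Balakrishnan et al. (2023). Jin and Syrgkanis (2025) show that product terms such as $\varepsilon\zeta$ are unavoidable for a broad class of functionals. The term specific to our problem is $\min\{\varepsilon,T^{-1/(2s+1)}\}^s$.

Higher-order insensitivity to a pilot is known in other settings. Mackey et al. (2018) and Jin et al. (2025) obtain it in the partially linear model. Bonhomme et al. (2024) obtain it when the likelihood is known up to common and unit-specific parameters. We borrow from these papers the idea of cancelling successive powers of the pilot error. In our problem the link is unknown, and the coefficients of the expansion are its derivatives, which cannot be estimated at rate root-$T$. We handle them with separate folds and undersmoothing, in the spirit of Newey and Robins (2018).

The lower bound draws on rough nuisance functions (Robins and Ritov, 1997), oscillating alternatives from deconvolution (Fan, 1991), and second-moment bounds for spiked matrices (Perry et al., 2018).

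**Contextual Pricing.** Pooling estimated markups to learn the noise law is standard in semiparametric pricing (Fan et al., 2024). Lewbel et al. (2011) use independent noise to estimate features of valuations from binary responses. Recent minimax results concern cumulative online regret (Fan et al., 2026; Gong et al., 2026), and their lower bounds isolate the cost of learning the noise law. Our lower bound comes from the interaction between the errors in $f$ and in the noise law.

## 2 Problem Formulation

### 2.1 Offline Contextual Pricing

A buyer has context $X\sim F_X$ and valuation $v=f(X)+Z$. The noise $Z$ is independent of $X$ and has survival function $S(u)=\mathbb P(Z\ge u)$. A price $P\in\mathcal P=[p_{\min},1]$, with $p_{\min}>0$, is drawn from a density $\pi_0(\cdot\mid X)$, independently of $Z$. We observe $T$ independent copies of $(X,P,Y)$, where $Y=\mathbf 1\{v\ge P\}$. The purchase probability is $q(x,p)=S(p-f(x))$.

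A *pilot* $(\hat f,\hat S,\hat\pi_0)$ has been fitted on separate data and is treated as fixed. For a policy $\pi:\mathcal X\to\mathcal P$, define

$$U=P-\hat f(X),\qquad M=\pi(X)-\hat f(X),\qquad \Delta=\hat f(X)-f(X).$$

We call $U$ the logged markup and $M$ the markup of $\pi$. Both lie in $\mathcal U=[p_{\min}-\sup\hat f,\,1-\inf\hat f]$, and $\mathbb E[Y\mid X,P]=S(U+\Delta)$.

Fix an integer $s\ge1$, a finite exponent $\ell\ge\max\{2,2s-2\}$, positive constants $\eta,r,L,B$, and $0<\underline\rho<\overline\rho<1$. Let $\mathcal U^+$ be the closed $r$-neighborhood of $\mathcal U$.

**Assumption 2.1 (Regular Pilot).**

(i) We have $2\eta\le\hat\pi_0\le1/\eta$ and $|\hat f|\le L$. The survival function $\hat S$ satisfies $\|\hat S^{(j)}\|_\infty\le L/2$ for $1\le j\le s+1$. On $\mathcal U^+$, we have $\hat S'\le-\eta$ and $\underline\rho+\eta\le1-\hat S\le\overline\rho-\eta$.

(ii) The context space is partitioned into known *strata*, each of probability at least $\eta$, on each of which $\hat f$ varies by at most $r$. The *window* of a stratum is $J=\bigcap_x(\mathcal P-\hat f(x))$, where $x$ ranges over the stratum.

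(iii) For each window $J$ there is $\phi:\mathbb R\to\mathbb R^{s-1}$, supported in $J$ and with $C^{s-1}$ norm at most $L$, such that $\int\phi_i\hat S^{(j)}=\mathbf 1\{i=j\}$ for $1\le i,j\le s-1$.

Part (iii) quantifies the linear independence of $\hat S',\dots,\hat S^{(s-1)}$ on $J$. For $s\le2$ it follows from (i), after enlarging $L$. Logistic and Gaussian pilots satisfy it for every $s$.

**Assumption 2.2 (Dispersed Markup).** The policy takes values in $[p_{\min}+2r,1-2r]$, and its markup $M$ has a density bounded by $B$. We call such a policy *admissible*.

For example, suppose that $X$ has a bounded density on a cube and that $\partial\hat f/\partial x_1\ge c>0$. Then every interior policy that ignores $x_1$ is admissible, with a common $B$. This covers uniform prices and policies that may not use some predictive attribute.

**Definition 2.3.** The class $\mathcal M(\varepsilon,\zeta)$ consists of all instances $(f,S,\pi_0)$ such that

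$$\|\Delta\|_{L^\ell(F_X)}\le\varepsilon,\qquad \sup_{\mathcal U}|S-\hat S|\le\varepsilon,\qquad \|\pi_0/\hat\pi_0-1\|_\infty\le\zeta,$$

$\|S^{(j)}\|_\infty\le L$ for $1\le j\le s$, and $\underline\rho\le1-q\le\overline\rho$ on $\mathcal X\times\mathcal P$.

Throughout, $\zeta\le1/2$ and $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. Every instance then satisfies Assumptions 2.1–2.4 of Xu et al. (2026). No smoothness of $f$ is assumed.

### 2.2 Distributionally Robust Performance

Let $\mathbf P_0$ be the law of $(X,Z)$. The robust value and the regret over a class $\Pi$ are

$$R_\delta(\pi)=\inf_{D_{\rm KL}(\mathbf P\|\mathbf P_0)\le\delta}\mathbb E_{\mathbf P}\big[\pi(X)\mathbf 1\{v\ge\pi(X)\}\big],\qquad {\rm Reg}(\pi)=\sup_{\pi'\in\Pi}R_\delta(\pi')-R_\delta(\pi).$$

We take $0<\delta\le\delta_0$ for a fixed $\delta_0<-\log\overline\rho$, which keeps the robust value positive. The constants $c,C,\varepsilon_0,T_0$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $s,\ell,\eta,r,L,B,\underline\rho,\overline\rho,p_{\min},\delta_0$.

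The robust value depends on the instance only through the revenue tail

$$G_\pi(z)=\mathbb E\big[\mathbf 1\{\pi(X)>z\}\,q(X,\pi(X))\big],\qquad z\in[0,1].$$

For $G\in L^1[0,1]$, put $\theta_\alpha(G)=\int_0^1e^{-z/\alpha}G(z)\,dz$ and

$$\mathcal R(G)=\sup_{\alpha>0}\Big\{-\alpha\log\max\{\underline\rho,\,1-\theta_\alpha(G)/\alpha\}-\alpha\delta\Big\}.$$

**Lemma 2.4.**

(a) $R_\delta(\pi)=\mathcal R(G_\pi)$.

(b) $\mathcal R(G')-\mathcal R(G)\le\underline\rho^{-1}\int_0^1(G'-G)_+$ for all $G,G'$.

(c) For each instance and policy there is a weight $a:\mathcal X\to[c,1]$ with the following property. If another instance has purchase probability $q'$ and value $R'_\delta$, then

$$R'_\delta(\pi)-R_\delta(\pi)\ge\mathbb E\big[a(X)(q'-q)(X,\pi(X))\big]$$

whenever the right side is nonnegative.

## 3 Distributionally Robust Policy Evaluation

Write $h_T=T^{-1/(2s+1)}$ for the usual bandwidth, and set

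$$\mathfrak r(T)=T^{-1/2}+\varepsilon\zeta+\min\{\varepsilon,h_T\}^s .$$

### 3.1 Pooled Doubly Robust Estimation

Fix a smooth kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int u^jK=0$ for $1\le j<s$. Let $K_h=h^{-1}K(\cdot/h)$, and define the weighted residual

$$\Gamma=\frac{Y-\hat S(U)}{\hat\pi_0(P\mid X)}.$$

Given pseudo-outcomes $\hat q_t$ for $q(X_t,\pi(X_t))$, indexed by $t\in\mathcal I$, we estimate the robust value by

$$\hat G(z)=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\mathbf 1\{\pi(X_t)>z\}\hat q_t,\qquad \hat R_\delta=\mathcal R(\hat G)\ \text{ clipped to }[0,1].\tag{1}$$

The *kernel estimator* uses all observations and $\hat q_t=\hat S(M_t)+\Gamma_tK_h(M_t-U_t)$. It is a variant of the estimator of Xu et al. (2026).

Pooling within a stratum estimates the blurred curve $\bar S(u)=\mathbb E[S(u+\Delta)\mid\text{stratum}]$. We do not try to recover $S$ from it. Instead, we expand each buyer's demand curve in derivatives of the blurred one:

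$$S(u+\Delta)\approx\bar S(u)+\sum_{j=1}^{s-1}c_j(\Delta)\bar S^{(j)}(u).$$

The coefficients do not depend on $u$. A single randomized offer therefore gives a nearly unbiased estimate of them with bounded variance, and no localization at the target price is needed.

**Algorithm 1 (Pooled Doubly Robust Evaluation).**

1. Split the data into three equal folds. For each stratum, let $\mathbb P_1$ and $\mathbb P_2$ average over its observations in folds 1 and 2. Empty averages are zero.
2. For each stratum, set $\tilde S(u)=\hat S(u)+\mathbb P_1[\Gamma K_h(u-U)]$.
3. For each stratum, set $\hat b=\mathbb P_2[\Gamma\phi(U)]$. Form the matrix with entries $\mathbf 1\{i=j\}+(-1)^j\mathbb P_2[\Gamma\phi_i^{(j)}(U)]$, and let $\hat A$ be its Frobenius projection onto $\{A:\|A-I\|_F\le1/2\}$.
4. For $t$ in fold 3, use the quantities of its stratum to compute
$$\hat c_t=\hat A^{-1}\big(\Gamma_t\phi(U_t)-\hat b\big),\qquad \hat q_t=\tilde S(M_t)+\sum_{j=1}^{s-1}\hat c_{t,j}\,\tilde S^{(j)}(M_t).$$
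5. Return (1), with $\mathcal I$ equal to fold 3.

### 3.2 Minimax Analysis

Let $\nu(h)=\sup_u\mathbb P(|M-u|\le h)$ be the concentration function of the markup.

**Theorem 3.1.** Suppose that Assumption 2.1 holds, that $\pi$ takes values in $[p_{\min}+2r,1-2r]$, and that $h\le r$. The following bounds hold uniformly over $\mathcal M(\varepsilon,\zeta)$.

(a) The kernel estimator satisfies $\mathbb E|\hat R_\delta-R_\delta(\pi)|\lesssim h^s+\varepsilon\zeta+(Th)^{-1/2}$.

(b) If $h\ge h_0:=\max\{\varepsilon,(\varepsilon\zeta)^{1/s},T^{-1/(2s)}\}$, then Algorithm 1 satisfies

$$\mathbb E|\hat R_\delta-R_\delta(\pi)|\lesssim h^s+\sqrt{\frac{\nu(h)}{Th}} .$$

Part (a) is the familiar kernel bound. Part (b) shows that pooling multiplies the variance by $\nu(h)$, which is $O(h)$ for an admissible policy. It is also $O(h)$ if the true markup $\pi(X)-f(X)$ has a bounded density and $\|\Delta\|_\infty\le\varepsilon$.

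The *combined estimator* runs Algorithm 1 with $h=h_0$ if $h_0\le h_T$. Otherwise it runs the kernel estimator with $h=h_T$.

**Theorem 3.2.** Under Assumptions 2.1–2.2, for all $T\ge T_0$, $T^{-1/2}\le\varepsilon\le\varepsilon_0$ and $0\le\zeta\le1/2$,

$$c\,\mathfrak r(T)\le\inf_{\hat R}\sup_{\mathcal M(\varepsilon,\zeta)}\mathbb E|\hat R-R_\delta(\pi)|\le C\,\mathfrak r(T).$$

The combined estimator attains the upper bound for all $T$ and all $\varepsilon\le\varepsilon_0$. The lower bound holds even if $F_X$ is known.

For instance, take $s=2$, a known logging policy, and $\varepsilon=T^{-\gamma}$. The minimax error is $T^{-2/5}$ for $\gamma\le1/5$. It is $T^{-2\gamma}$ for $1/5\le\gamma\le1/4$, and $T^{-1/2}$ for $1/4\le\gamma\le1/2$.

The usual lower bound for kernel estimation adds a bump to the demand curve at each buyer's target price. That is not allowed here, because any bump in $S$ appears in every buyer's curve. We instead add a fast oscillation with random signs to $S$, and let the pilot error blur it out of the data. We then correlate the pilot error with the same signs. What remains in the purchase probability is a kernel of rank at most two in $(M,U)$, which is positive on average along the diagonal $U=M$. The policy value is essentially its trace, and the spike is undetectable when $Th^{2s+1}$ is small.

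**Corollary 3.3.** In the setting of Theorem 3.2, let $\varepsilon\ge h_T$. Every confidence interval with coverage at least $0.9$ over $\mathcal M(\varepsilon,0)$ has expected length $\gtrsim T^{-s/(2s+1)}$ at some instance where $f=\hat f$ exactly.

**Remark 3.4 (Uniform pilot error).** Xu et al. measure nuisance errors in the supremum norm. If Definition 2.3 requires $\|\Delta\|_\infty\le\varepsilon$, the upper bound is unchanged. For each fixed $\iota>0$, the lower bound holds with $\min\{\varepsilon^{1+\iota},h_T\}^s$ as its last term and constants depending on $\iota$. All exponents and thresholds are therefore the same.

## 4 Distributionally Robust Policy Learning

Let $\Pi$ be a pointwise separable class of admissible policies, with pseudo-dimension at most $d_\Pi$, where $d_\Pi\ge1$.

### 4.1 Learning Algorithm

We combine the estimator of Section 3 with a finite cover and the standard median device.

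**Algorithm 2 (Pooled Doubly Robust Learning).** The input includes a failure probability $\beta\in(0,1/2)$.

1. Using the contexts in the first half of the data, take a maximal $T^{-1/2}$-separated subset $\Pi_T\subset\Pi$ in empirical $L^1$ distance.
2. Split the second half into $N_b=\lceil C(d_\Pi\log T+\log(1/\beta))\rceil$ equal blocks.
3. For each $\pi\in\Pi_T$, run the combined estimator on every block and take the median.
4. Return a policy $\hat\pi\in\Pi_T$ with the largest median.

### 4.2 Statistical Performance Guarantee

**Theorem 4.1.** Under Assumption 2.1, for every instance in $\mathcal M(\varepsilon,\zeta)$, with probability at least $1-\beta$,

$${\rm Reg}(\hat\pi)\lesssim\sqrt{\frac{N_b}T}+\varepsilon\zeta+\min\Big\{\varepsilon,\Big(\frac{N_b}T\Big)^{1/(2s+1)}\Big\}^s .$$

When $\varepsilon^s+\varepsilon\zeta\lesssim T^{-1/2}$, this is $\tilde O(\sqrt{d_\Pi/T})$, the rate known for finitely many actions. The bound also avoids the factor $1/\delta$ in Theorem 4.4 of Xu et al. (2026).

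For the converse, let $R^{\rm pil}_\delta$ denote the robust value when the pilot is the true instance.

**Theorem 4.2.** In the setting of Theorem 3.2, suppose that $\pi+t$ is admissible for $t\in[t_1,t_2]$, where $t_1\ge\sup M-\inf M+r$. Suppose also that

$$R^{\rm pil}_\delta(\pi+t_2)+\eta\le R^{\rm pil}_\delta(\pi)\le R^{\rm pil}_\delta(\pi+t_1)-\eta .$$

Then for some $t\in[t_1,t_2]$, every rule that selects from $\Pi=\{\pi,\pi+t\}$ has $\sup_{\mathcal M(\varepsilon,\zeta)}\mathbb E\,{\rm Reg}\gtrsim\mathfrak r(T)$.

The hypothesis says that a moderate price increase helps and a large one hurts. For an example, take $p_{\min}=0.1$, $\hat S(u)=1/(1+e^{5u})$, and $\hat f(X)$ uniform on $[0.5,0.51]$. For small $\delta$, the constant prices $0.2$, $0.45$ and $0.9$ serve as $\pi$, $\pi+t_1$ and $\pi+t_2$.

## 5 Conclusion

The value of shared noise depends on how the error of the valuation model compares with the kernel bandwidth. Above the bandwidth, kernel doubly robust estimation is minimax optimal. Below it, pooling replaces the kernel term by $\varepsilon^s$, down to the parametric rate.

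The results are theoretical, and Algorithm 2 is not designed to be computationally efficient. The lower bounds concern a fixed pilot, so further knowledge of $f$, such as smoothness, may permit faster rates. Sharp rates remain open for markups without a bounded density and, when $s\ge3$, for pilots that violate Assumption 2.1(iii).

## References

- Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
- Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*.
- Fan, J., Guo, Y., and Yu, M. (2024). Policy optimization using semiparametric models for dynamic pricing. *JASA*.
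- Fan, Y., Han, Y., Lv, J., Xu, X., and Zhou, Z. (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.
- Gong, X., Zhang, Z., Miao, Z., and Zhang, J. (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.
- Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*.
- Hu, Z. and Hong, L. J. (2013). Kullback–Leibler divergence constrained distributionally robust optimization. *Optimization Online*.
- Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. arXiv:2507.02275.
- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
- Kallus, N., Mao, X., Wang, K., and Zhou, Z. (2022). Doubly robust distributionally robust off-policy evaluation and learning. *ICML*.
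- Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.
- Kennedy, E. H., Ma, Z., McHugh, M. D., and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *JRSS B*.
- Leung, C. H., et al. (2025). Distributionally robust policy evaluation and learning for continuous treatment with observational data. *AAAI*.
- Lewbel, A., McFadden, D., and Linton, O. (2011). Estimating features of a distribution from binomial data. *Journal of Econometrics*.
- Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *ICML*.
- Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*.
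- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Si, N., Zhang, F., Zhou, Z., and Blanchet, J. (2023). Distributionally robust batch contextual bandits. *Management Science*.
- Xu, M., Yin, X., Zhang, Y., Han, Y., Shen, H., and Chen, C. (2026). Doubly robust distributionally robust offline contextual pricing. *ICML*; arXiv:2610.30957.

## A Proof of Results in Section 2

**Proof of Lemma 2.4.** (a) Let $W(\alpha)=\mathbb E\exp(-\pi(X)\mathbf 1\{v\ge\pi(X)\}/\alpha)$, which lies in $[\underline\rho,1]$. KL duality (Hu and Hong, 2013, Theorem 1) states that

$$R_\delta(\pi)=\sup_{\alpha>0}\{-\alpha\log W(\alpha)-\alpha\delta\}.$$

Integration by parts gives $W(\alpha)=1-\theta_\alpha(G_\pi)/\alpha$.

(b) The map $\theta\mapsto-\alpha\log\max\{\underline\rho,1-\theta/\alpha\}$ is nondecreasing and $\underline\rho^{-1}$-Lipschitz. Also, $\theta_\alpha(G')-\theta_\alpha(G)\le\int(G'-G)_+$.

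(c) We have $W(\alpha)\le\overline\rho+e^{-p_{\min}/\alpha}$ and $\delta_0<-\log\overline\rho$. A small constant $\alpha$ therefore gives $R_\delta(\pi)\ge c$. The dual objective tends to $0$ as $\alpha\to0$ and to $-\infty$ as $\alpha\to\infty$, so it has a maximizer $\alpha^*$. Since $R_\delta(\pi)\le\alpha^*\log(1/\underline\rho)$, we have $\alpha^*\ge c$. Hence $a(x)=\alpha^*(1-e^{-\pi(x)/\alpha^*})$ lies in $[c,1]$. Evaluating both dual objectives at $\alpha^*$ gives

$$R'_\delta(\pi)-R_\delta(\pi)\ge-\alpha^*\log\frac{W'}{W}\ge\frac{\alpha^*(W-W')}{W}=\frac{\mathbb E[a(X)(q'-q)(X,\pi(X))]}{W},$$

and $W\le1$. ∎

## B Proof of Results in Section 3

### B.1 Upper Bounds

**Proof of Theorem 3.1.** By Lemma 2.4(a,b) and Fubini's theorem, it suffices to bound $\mathbb E|\hat G(z)-G_\pi(z)|$ uniformly in $z$. Fix $z$ and write

$$a(x)=\mathbf 1\{\pi(x)>z\},\qquad d(x)=|\Delta(x)|+\varepsilon,\qquad D_x(u)=S(u+\Delta(x))-\hat S(u).$$

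Let $J$ be the window of the stratum containing $x$. Then $[M(x)-r,M(x)+r]\subset J$, and $|D_x|\lesssim d(x)$ on $J$. For bounded $g$ supported in $J$, integrating over the logged price gives

$$\mathbb E[\Gamma g(U)\mid X=x]=\int gD_x+O\big(\zeta d(x)\|g\|_1\big),\qquad \mathbb E[\Gamma^2g(U)^2\mid X=x]\lesssim\|g\|_2^2.\tag{2}$$

(a) By (2) and Taylor's theorem, $\hat q_t$ has conditional mean $S(M_t+\Delta_t)+O(h^s+\zeta d(X_t))$. Its second moment is $O(1/h)$. This proves (a).

(b) Condition on the stratum labels in folds 1 and 2. With probability $1-O(e^{-cT})$, each stratum has at least $cT$ observations in both folds. The complementary event is negligible because $\hat R_\delta\in[0,1]$.

There are at most $1/\eta$ strata, so we may bound the contribution of one. Below, $\mathbb E_X$ and norms of functions of $x$ refer to the conditional law on that stratum. In particular, $\|d\|_\ell\lesssim\varepsilon$. We repeatedly use

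$$\varepsilon\le h\le1,\qquad \varepsilon\zeta\le h^s,\qquad T^{-1/2}\le h^s.$$

**Step 1: Expansion around the blurred curve.** Put $\bar S(u)=\mathbb E_XS(u+\Delta)$ and $\mu_i=\mathbb E_X\Delta^i/i!$. Define the normalized Appell polynomials by

$$c_0=1,\qquad c_n(y)=\frac{y^n}{n!}-\sum_{j<n}c_j(y)\mu_{n-j}\quad(1\le n<s).$$

Since $|\mu_i|\lesssim\varepsilon^i$, induction gives $|c_n(y)|\lesssim(|y|+\varepsilon)^n$. Taylor's theorem gives

$$\bar S^{(j)}=\sum_{i=0}^{s-1-j}\mu_iS^{(i+j)}+O(\varepsilon^{s-j}).$$

Multiply by $c_j(y)$ and sum over $j$. The coefficient of $S^{(n)}$ becomes $y^n/n!$. Comparing with the Taylor expansion of $S(u+y)$, we obtain, uniformly in $u$,

$$S(u+\Delta(x))=\sum_{j=0}^{s-1}c_j(\Delta(x))\bar S^{(j)}(u)+O(d(x)^s).\tag{3}$$

**Step 2: The pooled curve.** Suppose $[u-h,u+h]\subset J$ and $0\le j<s$. Write

$$\tilde S^{(j)}(u)=\bar S^{(j)}(u)+B_j(u)+N_j(u),\qquad N_j(u)=(\mathbb P_1-\mathbb E)[\Gamma K_h^{(j)}(u-U)],$$

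where $B_j$ is deterministic and $\mathbb E$ is taken within the stratum. We have $K_h^{(j)}*(\bar S-\hat S)=K_h*(\bar S-\hat S)^{(j)}$. Hence (2) and the moment conditions on $K$ give

$$|B_j(u)|\lesssim h^{s-j}+\varepsilon\zeta h^{-j}\lesssim h^{s-j},\qquad \mathbb EN_j(u)^2\lesssim\frac1{Th^{2j+1}}\lesssim1.\tag{4}$$

**Step 3: The individual coefficients.** This step is empty when $s=1$, and we then set $\Lambda=0$ below. Let $b=\int\phi\,(\bar S-\hat S)$ and

$$A_{ij}=\int\phi_i\bar S^{(j)}=\mathbf 1\{i=j\}+(-1)^j\int\phi_i^{(j)}(\bar S-\hat S).$$

Then $\|A-I\|_F\le C\varepsilon\le1/2$, so the projection in Algorithm 1 does not increase the distance to $A$. By (2), the error $\Lambda=|\hat b-b|+\|\hat A-A\|_F$ satisfies

$$\mathbb E\Lambda^2\lesssim T^{-1}+(\varepsilon\zeta)^2\lesssim h^{2s}.\tag{5}$$

Let $\gamma(x)=\mathbb E[\hat c_t\mid X_t=x,\text{ fold 2}]$ and $\mathbf c(x)=(c_j(\Delta(x)))_{j=1}^{s-1}$. Integrating (3) against $\phi$ gives $\int\phi D_x-b=A\mathbf c(x)+O(d^s)$. Together with (2), this yields

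$$\gamma-\mathbf c=\hat A^{-1}\big[(A-\hat A)\mathbf c+b-\hat b+O(d^s+\zeta d)\big].$$

Since $\|\hat A^{-1}\|\le2$, it follows that

$$|\gamma_j-c_j(\Delta)|\lesssim d^s+\zeta d+\Lambda(1+d^{s-1}).$$

Where $d\le1$, this implies $|\gamma_j|\lesssim d^j+\zeta d+\Lambda$. Where $d>1$, the same bound holds because $\hat c_t$ is bounded. As $\ell\ge\max\{s,2s-2\}$, we conclude that

$$\|\gamma_j-c_j(\Delta)\|_1\lesssim h^s+\Lambda,\qquad \|\gamma_j\|_2\lesssim h^j+\Lambda.\tag{6}$$

With $\gamma_0=1$, these bounds hold for all $0\le j<s$.

**Step 4: Combining the errors.** By (4) and the boundedness of $\hat c_t$, we have $\mathbb E\hat q_t^2\lesssim1$. Given folds 1 and 2, the summands from fold 3 are i.i.d. Their average is thus within $O(T^{-1/2})$ of its conditional mean in $L^1$. The contribution of our stratum to the error of that mean is its probability times

$$\mathbb E_X\Big[a\Big(\sum_j\gamma_j\bar S^{(j)}(M)-S(M+\Delta)\Big)\Big]+\sum_j\mathbb E_X[a\gamma_jB_j(M)]+\sum_j\mathbb E_X[a\gamma_jN_j(M)].$$

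By (3), (4) and (6), the first two terms are $O(h^s+\Lambda)$. By (5), their expected absolute values are $O(h^s)$.

The $j$th summand of the third term equals $(\mathbb P_1-\mathbb E)[\Gamma w_j(U)]$, where

$$w_j(u)=\mathbb E_X[a\gamma_jK_h^{(j)}(M-u)].$$

This function is supported in $J$ and depends only on fold 2. By the Cauchy–Schwarz inequality,

$$\|w_j\|_2^2\le\int\mathbb E_X\big[\gamma_j^2|K_h^{(j)}(M-u)|\big]\;\mathbb E_X\big|K_h^{(j)}(M-u)\big|\,du\lesssim\|\gamma_j\|_2^2\,h^{-2j-1}\nu(h).$$

Apply (2) conditionally on fold 2, and then (5) and (6). The second moment of the summand is at most a constant times

$$\frac{\nu(h)}{Th}\,\mathbb E(1+\Lambda h^{-j})^2\lesssim\frac{\nu(h)}{Th}.$$

This proves (b). ∎

### B.2 Lower Bounds

A *latent instance* draws an unobserved real variable $\lambda$ given $X$, independently of $Z$, and lets $f$ and $\pi_0$ depend on $(X,\lambda)$. We require the pointwise constraints of Definition 2.3, a bounded $\Delta$, and $\mathbb E|\Delta|^\ell<\varepsilon^\ell$.

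Policies still depend on $X$ alone. The purchase probability at a posted price is $q(x,p)=\mathbb E[S(p-f(x,\lambda))\mid X=x]$, and Lemma 2.4 applies with this $q$. The next lemma shows that a rough $f$ can imitate the latent variable.

**Lemma B.1.** Under Assumption 2.2, fix a latent instance, finitely many policies, $T$, and $\beta>0$. There is a prior on $\mathcal M(\varepsilon,\zeta)$ with two properties. Its mixture law for the sample is within total variation $\beta$ of the latent law. Almost surely under the prior, the value of each given policy is within $\beta$ of its latent value.

**Proof.** Write $\lambda=\lambda(X,V)$, with $V$ uniform and independent of $X$. Since $M$ has a density, we can partition $\mathcal X$ into $n$ cells of probability $1/n$. Draw independent uniforms $V_1,\dots,V_n$, and substitute $\lambda(x,V_i)$ for $\lambda$ on cell $i$. This defines a random ordinary instance.

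With probability at least $1-T^2/n$, the $T$ contexts fall in distinct cells. Given such contexts, the mixture and the latent instance have the same law.

The quantities $\|\Delta\|_\ell^\ell$ and $G_\pi(z)$ are averages of $n$ independent bounded variables, and their means are the latent values. They therefore converge in probability as $n\to\infty$, the latter in $L^1(dz)$. By Lemma 2.4(b), the norm constraint and the required closeness of values hold with probability tending to one. Condition the prior on this event. ∎

**Lemma B.2.** In the setting of Theorem 3.2, let $\bar m=\sup M$. There are a constant $c_*>0$, a latent instance $I_0$, and a finite mixture of latent instances $I_\xi$ such that:

(i) the sample laws under $I_0$ and under the mixture are within total variation $1/4$;

(ii) $R^\xi_\delta(\pi)\ge R^0_\delta(\pi)+c_*\mathfrak r(T)$ for every $\xi$;

(iii) $R^\xi_\delta(\pi')\le R^0_\delta(\pi')+c_*\mathfrak r(T)/4$ for every $\xi$ and every policy $\pi'$ whose markup is always at least $\bar m+r$.

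**Proof.** We give one construction for each term of $\mathfrak r(T)$ and use the one for the largest term. Below, $\kappa$ is a small constant, and $T_0$ is chosen after $\kappa$. Unless stated otherwise, $f=\hat f$ and $\pi_0=\hat\pi_0$.

Fix smooth $[0,1]$-valued functions $\chi_0$ and $\psi$, supported in $\mathcal U^+$. Take $\chi_0=1$ on the $r/2$-neighborhood of $\mathcal U$. Take $\psi=1$ on $[\inf M,\bar m]$ and $\psi=0$ on $[\bar m+r/2,\infty)$.

In every construction, $|\Delta|\le r/2$ and $S=\hat S+g$, where $g$ is supported in $\mathcal U^+$, $\|g\|_\infty\le\varepsilon$, and $\|g\|_{C^s}\lesssim\kappa$. By Assumption 2.1(i), such an $S$ is a survival function and meets the pointwise constraints of Definition 2.3.

**Case 1: The term $T^{-1/2}$.** Let $I_0$ be the pilot, and let the single alternative have $S=\hat S+\kappa T^{-1/2}\psi$. The KL divergence between the samples is $O(\kappa^2)$, which gives (i). Lemma 2.4(c) gives (ii). The value of $\pi'$ does not change.

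**Case 2: The term $\varepsilon\zeta$.** Put $\sigma=\kappa\varepsilon$, $\zeta'=\zeta/4$, and $u=p-\hat f(x)$. Define

$$\bar\psi(x)=\int\hat\pi_0(p\mid x)\psi(u)\,dp,\qquad S_\pm(u)=\tfrac12\big[\hat S(u-\sigma)\pm\hat S(u+\sigma)\big].$$

On $\mathcal U$ we have $S_-\ge\eta\sigma$. In $I_0$, let $S=\hat S$, let $\lambda\in\{\pm1\}$, and set

$$\mathbb P(\lambda\mid x)=\frac{1+\zeta'\lambda\bar\psi(x)}2,\qquad\Delta=-\lambda\sigma,\qquad \pi_0=\hat\pi_0\,\frac{1+\zeta'\lambda\psi(u)}{1+\zeta'\lambda\bar\psi(x)}.$$

Then $|\pi_0/\hat\pi_0-1|\le\zeta$. Averaging over $\lambda$ shows that logged prices have density $\hat\pi_0$ and that $\mathbb E[Y\mid x,p]=S_++\zeta'\psi S_-$. In contrast, the purchase probability at a posted price is $S_++\zeta'\bar\psi(x)S_-$.

Let the single alternative have $f=\hat f$, $\pi_0=\hat\pi_0$, and

$$S=\hat S+\chi_0(S_++\zeta'\psi S_--\hat S).$$

The perturbation has $C^s$ norm $O(\sigma)$. The two sample laws are identical. The purchase probability of the alternative exceeds that of $I_0$ by $\zeta'(\psi(u)-\bar\psi(x))S_-(u)$.

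This difference is nonpositive under $\pi'$, so Lemma 2.4(b) gives (iii). It is nonnegative under $\pi$. On some stratum, $\hat f\le\inf\hat f+r$. There, every price in $[1-r/2,1]$ has markup at least $\bar m+r/2$, so $1-\bar\psi\ge\eta r$. Lemma 2.4(c) now gives (ii).

**Case 3: The term $\min\{\varepsilon,h_T\}^s$.** Put $h=\kappa\min\{\varepsilon,h_T\}$ and $\omega=3/h$.

**Step 1: Construction.** Let $k$ be an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. One example is the normalized square of the inverse transform of a smooth even bump on $[-1/2,1/2]$. Since $k$ is analytic, it has isolated zeros, so $k_2=k*k$ is everywhere positive. Write $k_h=h^{-1}k(\cdot/h)$.

Cover $[\inf M,\bar m]$ by $N\lesssim1/h$ consecutive cells $E_i=[z_i-h/2,z_i+h/2)$, with $z_N\le\bar m+h$. Let $\xi$ be uniform on $\{\pm1\}^N$, and write $\xi(m)=\xi_i$ for $m\in E_i$. Set

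$$b_\xi(u)=\sum_j\xi_jk\Big(\frac{u-z_j}h\Big),\qquad g_\xi(u)=\kappa h^sb_\xi(u)\cos(\omega u).$$

Rapid decay of $k$ and its derivatives gives $\|g_\xi^{(j)}\|_\infty\lesssim\kappa h^{s-j}$ for $0\le j\le s$.

In $I_\xi$, let $S=\hat S+\chi_0g_\xi$. Given a context with $M=m$, draw $\lambda$ from the density

$$y\longmapsto k_h(y)\big[1+\xi(m)\cos\omega(m+y)\big].\tag{7}$$

This integrates to one because the transform of $k_h$ vanishes at $\omega$. Set $\Delta=\lambda\mathbf 1\{|\lambda|\le\tau\}$ with $\tau=\sqrt h$. The density (7) is at most $2k_h$. Hence $\mathbb E|\Delta|^\ell\le Ch^\ell<\varepsilon^\ell$ and $\mathbb P(|\lambda|>\tau\mid X)=O(h^{s+1})$.

In $I_0$, let $f=\hat f$ and $S=\hat S+\chi_0(k_h*\hat S-\hat S)$. This perturbation has $C^s$ norm $O(h)$. The purchase probability at markup $u\in\mathcal U$ is $q_0=(k_h*\hat S)(u)$.

**Step 2: The spike.** Up to the truncation error $O(h^{s+1})$, the purchase probability in $I_\xi$ is

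$$\int(\hat S+g_\xi)(u+y)\,k_h(y)\big[1+\xi(m)\cos\omega(m+y)\big]\,dy .$$

We expand the product into four terms.

- The term $\int\hat S(u+y)k_h(y)\,dy$ equals $q_0$.
- The transform of $k_h$ vanishes near $\pm\omega$, so $k_h(y)\cos\omega(m+y)$ annihilates polynomials. By Taylor's theorem, its integral against $\hat S(u+y)$ is $O(h^{s+1})$.
- The function $y\mapsto k_h(y)b_\xi(u+y)$ has spectrum in $[-2/h,2/h]$. It is thus orthogonal to sinusoids of frequency $\omega$ or $2\omega$. In particular, $\int g_\xi(u+y)k_h(y)\,dy=0$.
- In the last term, write $2\cos\omega(u+y)\cos\omega(m+y)=\cos\omega(u-m)+\cos\omega(u+m+2y)$. Only the first summand contributes.

Therefore $q_\xi=q_0+\Theta_\xi+O(h^{s+1})$ uniformly, where

$$\Theta_\xi(m,u)=\frac\kappa2h^s\cos\big(\omega(u-m)\big)\,\xi(m)\sum_j\xi_jk_2\Big(\frac{u-z_j}h\Big).\tag{8}$$

The terms linear in $\xi$ have vanished up to $O(h^{s+1})$.

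**Step 3: Separation.** Let $a$ be the weight of Lemma 2.4(c) for $I_0$. Then

$$\mathbb E[a\,\Theta_\xi(M,M)]=\frac\kappa2h^s\sum_{i,j}\xi_i\xi_jv_{ij},\qquad v_{ij}=\mathbb E\Big[a\,\mathbf 1\{M\in E_i\}\,k_2\Big(\frac{M-z_j}h\Big)\Big].$$

Over $\xi$, the double sum has mean $\sum_iv_{ii}\ge c\min_{|y|\le1/2}k_2(y)>0$. Moreover,

$$0\le v_{ij}\lesssim\mathbb P(M\in E_i)(1+|i-j|)^{-2}.$$

Its variance is therefore at most $C\sum_i\mathbb P(M\in E_i)^2\le CBh$. By Chebyshev's inequality and Lemma 2.4(c), all but an $O(h)$ fraction of the sign vectors satisfy

$$R^\xi_\delta(\pi)-R^0_\delta(\pi)\ge c\kappa h^s-O(h^{s+1})\ge c\kappa h^s/2.$$

Call these sign vectors *good*. They satisfy (ii).

If $u\ge\bar m+r$, rapid decay of $k_2$ gives $|\Theta_\xi(m,u)|\lesssim h^{s+1}$. Lemma 2.4(b) then gives (iii) for $T\ge T_0$.

**Step 4: Indistinguishability.** All purchase probabilities are bounded away from $0$ and $1$. Replacing $q_\xi$ by $q_0+\Theta_\xi$ thus changes each sample law by KL divergence $O(Th^{2s+2})=O(h)$, and hence by total variation $O(\sqrt h)$.

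After this replacement, the chi-square divergence of the uniform mixture from $I_0$ satisfies

$$1+\chi^2=\mathbb E_{\xi,\xi'}(1+Q)^T\le\mathbb E_{\xi,\xi'}e^{TQ},\qquad Q=\mathbb E\frac{\Theta_\xi(M,U)\Theta_{\xi'}(M,U)}{q_0(1-q_0)},$$

where $\xi'$ is an independent copy of $\xi$. Expand (8) and group the terms by the offset $n$ between the two indices attached to $U$:

$$Q=\kappa^2h^{2s}\sum_{|n|<N}Q_n,\qquad Q_n=\sum_{i,j}H_{ijn}\,(\xi_i\xi_i')(\xi_j\xi'_{j+n}).$$

Here $i$, $j$ and $j+n$ range over $\{1,\dots,N\}$. The coefficients are deterministic and satisfy

$$0\le H_{ijn}\lesssim\mathbb E\Big[\mathbf 1\{M\in E_i\}k_2\Big(\frac{U-z_j}h\Big)k_2\Big(\frac{U-z_{j+n}}h\Big)\Big]\lesssim\frac{h^2}{(1+|n|)^2}.$$

The last bound uses $\mathbb P(M\in E_i)\le Bh$ and $\hat\pi_0\le1/\eta$.

Although $Q_n$ has degree four in $(\xi,\xi')$, it has degree two in suitable independent signs. For $n=0$ these are the products $\xi_i\xi_i'$. For $n\ne0$, form the graph on the $2N$ signs with edges $\{\xi_i,\xi'_i\}$ and $\{\xi_j,\xi'_{j+n}\}$. This graph is a disjoint union of paths, so its edge products are independent uniform signs. In both cases, orthogonality of distinct monomials gives

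$$\|Q_n\|_2\le2N\max_{i,j}H_{ijn}\lesssim h(1+|n|)^{-2}.$$

Bonami's inequality states that $\|F\|_p\le(p-1)\|F\|_2$ for $p\ge2$ and every polynomial $F$ of degree at most two in independent uniform signs (O'Donnell, 2014, Theorem 9.21). Summing over $n$, we obtain for every integer $p\ge1$

$$\|TQ\|_p\le Cp\,\kappa^2Th^{2s+1}\le Cp\,\kappa^2.$$

Consequently,

$$\chi^2\le\sum_{p\ge1}\frac{(Cp\kappa^2)^p}{p!}\le\sum_{p\ge1}(eC\kappa^2)^p=O(\kappa^2).$$

Restricting the mixture to good sign vectors costs a further $O(h)$ in total variation. The total is $O(\kappa+\sqrt h)\le1/4$, which proves (i). ∎

**Proof of Theorem 3.2.** For the upper bound we may assume $h_T\le r$, since otherwise $\mathfrak r(T)\gtrsim1$. If $h_0\le h_T$, then Theorem 3.1(b) and $\nu(h)\le2Bh$ give error $O(h_0^s)=O(\mathfrak r(T))$. If $h_0>h_T$, then $\varepsilon>h_T$ or $\varepsilon\zeta>h_T^s$. Theorem 3.1(a) then gives error $O(h_T^s+\varepsilon\zeta)=O(\mathfrak r(T))$.

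For the lower bound, apply Lemma B.1 to each instance of Lemma B.2. This gives two priors on $\mathcal M(\varepsilon,\zeta)$. Their sample laws are within total variation $1/3$, and their values of $R_\delta(\pi)$ are separated by $c_*\mathfrak r(T)/2$. Thresholding an estimator at the midpoint defines a test, whose two error probabilities sum to at least $2/3$. Under one of the priors, the expected error is therefore at least $c_*\mathfrak r(T)/12$. ∎

**Proof of Corollary 3.3.** Use Case 3, where $I_0$ is an ordinary instance with $f=\hat f$. Apply Lemma B.1 to the alternatives only. Under the resulting prior, the interval contains a point above $R^0_\delta(\pi)+ch_T^s$ with probability at least $0.9$. Under $I_0$ it does so with probability at least $0.9-1/3$. It also contains $R^0_\delta(\pi)$ with probability at least $0.9$. Its length is thus at least $ch_T^s$ with probability greater than $0.4$. ∎

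**Proof of Remark 3.4.** Cases 1 and 2 already have $|\Delta|\le\varepsilon$. In Case 3, take $h=\kappa\min\{\varepsilon^{1+\iota},h_T\}$ and $\tau=h^{1/(1+\iota)}\le\varepsilon$. Since $k$ is a Schwartz function, we still have $\mathbb P(|\lambda|>\tau\mid X)=O(h^{s+1})$. The rest of the proof is unchanged. ∎

## C Proof of Results in Section 4

**Proof of Theorem 4.1.** We may assume that $T/N_b$ exceeds a large constant, since regret is at most one.

**Step 1: The cover.** Haussler (1995) shows that a $t$-separated subset, in $L^1$ of any probability measure, of a $[0,1]$-valued class of pseudo-dimension $d$ has at most $e(d+1)(2e/t)^d$ elements. Hence $\log|\Pi_T|\lesssim d_\Pi\log T$.

The same bound shows that $\{|\pi-\pi'|:\pi,\pi'\in\Pi\}$ has uniform $L^2$ entropy $O(d_\Pi\log(e/t))$ at scale $t$. By Dudley's entropy bound and the bounded differences inequality, empirical and population $L^1$ distances differ uniformly by $O(\sqrt{N_b/T})$, with probability at least $1-\beta/2$.

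Next, $\|G_\pi-G_{\pi'}\|_1\le(1+L)\,\mathbb E|\pi(X)-\pi'(X)|$. On the event above, Lemma 2.4(b) therefore gives

$$\sup_{\Pi}R_\delta-\max_{\Pi_T}R_\delta\lesssim\sqrt{N_b/T}.$$

**Step 2: The medians.** Condition on $\Pi_T$. By Theorem 3.2 and Markov's inequality, each block estimate for a fixed policy is within $C\mathfrak r(T/N_b)$ of its value with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-N_b/8}$. The choice of $N_b$ makes $|\Pi_T|e^{-N_b/8}\le\beta/2$. On the remaining event, $\hat\pi$ is within $2C\mathfrak r(T/N_b)$ of the best policy in $\Pi_T$. Adding the bound from Step 1 completes the proof. ∎

**Proof of Theorem 4.2.** Take the instances of Lemma B.2. Values under $I_0$ are within $O(\varepsilon)$ of the pilot values, and $t\mapsto R^0_\delta(\pi+t)$ is continuous. For small $\varepsilon_0$ and large $T_0$, the intermediate value theorem gives $t\in[t_1,t_2]$ with

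$$R^0_\delta(\pi+t)=R^0_\delta(\pi)+c_*\mathfrak r(T)/4.$$

The markup of $\pi+t$ is at least $\bar m+r$. Parts (ii) and (iii) of Lemma B.2 then give, for every $\xi$,

$$R^\xi_\delta(\pi)\ge R^\xi_\delta(\pi+t)+c_*\mathfrak r(T)/2.$$

Apply Lemma B.1 with both policies. We obtain two priors on $\mathcal M(\varepsilon,\zeta)$ whose sample laws are within total variation $1/3$. They have opposite optimal policies, each with margin at least $c_*\mathfrak r(T)/8$. Under one of these priors, any rule selects the worse policy with probability at least $1/3$. ∎
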